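\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm,algorithm,algpseudocode}
\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\algnewcommand\AlgInput{\item[{\bfseries Input:}]}
\algnewcommand\AlgOutput{\item[{\bfseries Output:}]}
\newcommand{\Rmax}{\mathbb{R}_{\max}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cZ}{\mathcal{Z}}

\title{A simple algorithm for the CSR expansion of max-plus matrices using elementary paths}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In max-plus algebra, where $a\oplus b=\max(a,b)$ and $a\otimes b=a+b$, the CSR expansion writes the high powers of an $n$-by-$n$ matrix as a sum of at most $n$ terms, each periodic up to a growth rate. Nishida showed that an expansion valid for all exponents $t\geq 2n^{2}$, whose growth rates are roots of the characteristic polynomial, can be computed in $O(n(m+n\log n))$ arithmetic operations, where $m$ is the number of finite entries. We give a simpler proof of this theorem. The original proof uses a parametric assignment algorithm to find circuits and a second algorithm to rescale a chain of submatrices. We replace both by one Bellman--Ford recursion in which a path is dropped as soon as it closes a circuit. The characteristic polynomial is never computed.
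\end{abstract}

{\it Keywords}: max-plus algebra, CSR expansion, maximum circuit mean, visualization, algebraic eigenvalue, shortest path problem

{\it 2020MSC}: 15A80, 05C85

\section{Introduction}

Max-plus algebra is obtained by equipping $\Rmax=\mathbb{R}\cup\{\eps\}$, $\eps:=-\infty$, with the operations
\begin{align*}
 a\oplus b=\max(a,b),\qquad a\otimes b=a+b.
\end{align*}
It turns many synchronization and scheduling problems into linear ones~\cite{Baccelli,Butkovic}. A square matrix $A$ over $\Rmax$ encodes a weighted digraph, and its power $A^{\otimes t}$ lists the largest weights of paths with exactly $t$ arcs.

These powers govern the discrete event system $\bm{x}(t+1)=A\otimes\bm{x}(t)$. For an irreducible matrix they eventually become periodic up to a linear drift~\cite{Cohen}, but the waiting time cannot be bounded in terms of the order $n$ alone. Nachtigall~\cite{Nachtigall} found that $O(n^{2})$ steps suffice if up to $n$ periodic terms with different drifts are allowed. His representation takes $O(n^{6})$ operations to compute, a bound that Moln\'arov\'a~\cite{Molnarova} lowered to $O(n^{5})$. Sergeev and Schneider~\cite{SS} factorized the terms, obtaining the CSR expansion
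\begin{align*}
 A^{\otimes t}=\bigoplus_{s}\lambda_{s}^{\otimes t}\otimes C_{s}\otimes S_{s}^{\otimes t}\otimes R_{s}
\end{align*}
for $t\geq 3n^{2}$ in $O(n^{4}\log n)$ operations. Nishida~\cite{Nishida} then reached $O(n(m+n\log n))$ for a matrix with $m$ finite entries. His expansion holds for $t\geq 2n^{2}$, and each $\lambda_{s}$ in it is a root of the characteristic polynomial $\chi_{A}$.

Nishida's proof starts from the parametric assignment algorithm of Gassner and Klinz~\cite{GK}, which itself builds on parametric shortest paths~\cite{YTO}. From the optimal assignments it extracts a list of circuits and a chain of submatrices. A further algorithm, which runs the Dijkstra Algorithm once per node and updates the weights each time, visualizes these submatrices, that is, rescales them to have non-positive entries. Finally, $C_{s}$ and $R_{s}$ are computed in extended graphs.

In this paper, we prove the same theorem, with the same running time, the same range $t\geq 2n^{2}$ and the same conclusion on the roots, without the first two algorithms. We run the Bellman--Ford recursion in the form used by Karp~\cite{Karp}, with one change: when the best extension of a path closes a circuit, we record the circuit and drop the path. A single inequality, Lemma~\ref{lem:key}, shows that this one run yields the circuits and all the visualizations. Nishida's extended graphs are retained. A test on at most $n$ diagonal entries then removes redundant terms, and the growth rates that survive are roots of $\chi_{A}$. The only results used without proof are the textbook running times of the Dijkstra Algorithm and of computing an upper envelope of lines.

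Section 2 fixes the notation. Section 3 states the theorem and discusses the earlier ideas on which we draw. The proof occupies Sections 4.1--4.3, and Section 4.4 works through an example. Section 5 contains some closing comments.

\section{Preliminaries on max-plus algebra}

Sums and products of matrices are given by $[A\oplus B]_{ij}=\max([A]_{ij},[B]_{ij})$ and $[A\otimes B]_{ij}=\max_{k}([A]_{ik}+[B]_{kj})$. Multiplying by a scalar adds it to every entry, and $\lambda^{\otimes t}=t\lambda$. The unit matrix $I_{n}$ has $0$ on the diagonal and $\eps$ elsewhere. An empty maximum is $\eps$. In running times, an arithmetic operation or a comparison has unit cost.

\subsection{Max-plus matrices and graphs}

The digraph $\cG(A)$ of $A=(a_{ij})\in\Rmax^{n\times n}$ has node set $N=\{1,\dots,n\}$ and an arc $(i,j)$ of weight $a_{ij}$ whenever $a_{ij}\neq\eps$. We write $\cG(V)$ for the subgraph induced by $V\subset N$.

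A path $\cP$ may repeat nodes, and is \emph{elementary} if it does not. Its length $\ell(\cP)\geq 0$ counts its arcs, and its weight $w(\cP)$ adds up their weights. Subpaths are always contiguous. A \emph{circuit} is a closed path of positive length; it is elementary if only its two ends coincide. The mean weight of a circuit $\cZ$ is $w(\cZ)/\ell(\cZ)$. Two paths \emph{meet} if they share a node. For $\lambda\in\mathbb{R}$, put
\begin{align*}
 w_{\lambda}(\cP):=w(\cP)-\lambda\,\ell(\cP).
\end{align*}
Thus a circuit $\cZ$ has mean weight at most $\lambda$ exactly when $w_{\lambda}(\cZ)\leq 0$.

An $i$-$j$ path of length $t$ is \emph{optimal} if it has the largest weight among such paths. This weight is $[A^{\otimes t}]_{ij}$. Every subpath of an optimal path is optimal.

\begin{proposition}[Dijkstra Algorithm with Fibonacci heaps~\cite{FT}]\label{prop:dijkstra}
In a digraph with $n'$ nodes and $m'$ arcs, all of non-positive weight, the maximum path weights from a given node to all nodes, or from all nodes to it, can be found in $O(m'+n'\log n')$ operations.
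\end{proposition}

\subsection{The characteristic polynomial}

A \emph{multi-circuit} $\mathfrak{Z}$ is a possibly empty set of node-disjoint elementary circuits. The functions $\ell$, $w$ and $w_{\lambda}$ extend to multi-circuits by summation. The characteristic polynomial~\cite{Green} is $\chi_{A}(\lambda)=\det(A\oplus\lambda\otimes I_{n})$, where $\det B=\max_{\pi}\sum_{i}[B]_{i\pi(i)}$ over all permutations $\pi$ of $N$. Splitting $\pi$ into cycles gives
\begin{align}
 \chi_{A}(\lambda)=n\lambda+\max_{\mathfrak{Z}}w_{\lambda}(\mathfrak{Z}).\label{eq:chi}
\end{align}
The finite \emph{roots} of $\chi_{A}$ are the points where this piecewise linear function changes slope. Hence $\lambda\in\mathbb{R}$ is a root exactly when two multi-circuits of different lengths attain the maximum in \eqref{eq:chi}.

\section{CSR decomposition}

The following theorem collects the main results of~\cite[Section 4]{Nishida}.

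\begin{theorem}\label{thm:main}
Let $A\in\Rmax^{n\times n}$ have $m$ finite entries. In $O(n(m+n\log n))$ operations, one can compute node-disjoint elementary circuits $\cZ_{s}$, $s\in J$, with lengths $\ell_{s}$ and mean weights $\lambda_{s}$, and matrices $C_{s}\in\Rmax^{n\times\ell_{s}}$ and $R_{s}\in\Rmax^{\ell_{s}\times n}$, such that
\begin{align}
 A^{\otimes t}=\bigoplus_{s\in J}\lambda_{s}^{\otimes t}\otimes C_{s}\otimes S_{s}^{\otimes t}\otimes R_{s}\qquad\text{for all } t\geq 2n^{2}.\label{eq:main}
\end{align}
Here $S_{s}\in\{0,\eps\}^{\ell_{s}\times\ell_{s}}$ is the cyclic permutation matrix whose zeros mark the arcs of $\cZ_{s}$. There are at most $n$ terms, and every growth rate $\lambda_{s}$, $s\in J$, is a root of $\chi_{A}$.
\end{theorem}

The construction in~\cite{SS} finds the circuits of maximum mean weight, forms a term for the paths that visit them, deletes their nodes and starts again. That such terms describe long paths is shown by removing circuits from a path and inserting copies of a better circuit. This technique is well established~\cite{CFN,HA,MNS,Nachtigall}. Merlet, Nowak and Sergeev~\cite{MNS} refined it to obtain expansions for $t\geq(n-1)^{2}+1$. Almagor et al.~\cite{Almagor} recently applied it, with one short circuit chosen at each node, to compute a normal form of one-letter weighted automata in polynomial time. Lemma~\ref{lem:reroute} below is a version of the same technique, close to the walk reduction in~\cite[Section 5]{CFN}.

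The main difficulty in Theorem~\ref{thm:main} is the running time. There may be $n$ successive subgraphs, and restarting Karp's algorithm in each of them gives only the bound $O(n^{2}m)$. We therefore treat all these subgraphs at once.

\section{Our algorithm}

The proof of Theorem~\ref{thm:main} has three steps, one for each of the next subsections.
\begin{enumerate}
 \item One recursion gives a list of circuits, together with a visualization of every subgraph that remains after deleting an initial part of the list.
 \item The circuits that meet no earlier circuit of the list give a CSR expansion for $t\geq n^{2}$.
 \item For $t\geq 2n^{2}$, a term is needed only if going round its circuit for about $n^{2}$ steps is optimal. The growth rate of such a term is a root of $\chi_{A}$.
\end{enumerate}

\subsection{Circuits and visualizations from one recursion}

Algorithm~\ref{alg} stores, for some pairs $(k,i)$, an elementary path $\cP_{k}(i)$ of length $k$ that starts at $i$. It need not be the heaviest such path.

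\begin{algorithm}[ht]
\caption{Recursion on elementary paths}\label{alg}
\begin{algorithmic}
\AlgInput{$A\in\Rmax^{n\times n}$}
\AlgOutput{Stored paths $\cP_{k}(i)$, and circuits recorded at each node $i$}
\State{Store $\cP_{0}(i):=(i)$ for every $i\in N$}
\For{$k=1,2,\dots,n$}
 \For{each $i\in N$ that has an arc $(i,j)$ with $\cP_{k-1}(j)$ stored}
  \State{Choose one such $j$ maximizing $a_{ij}+w(\cP_{k-1}(j))$}
  \State{Let $\cQ_{k}(i)$ be the arc $(i,j)$ followed by $\cP_{k-1}(j)$}
  \If{$i$ is not on $\cP_{k-1}(j)$}
   \State{Store $\cP_{k}(i):=\cQ_{k}(i)$}
  \Else
   \State{Record at $i$ the part of $\cQ_{k}(i)$ between its two visits to $i$}
  \EndIf
 \EndFor
\EndFor
\end{algorithmic}
\end{algorithm}

By induction on $k$, stored paths are elementary, and every final subpath of a stored path is stored. In particular, recorded circuits are elementary and stored paths have length less than $n$. For $i\in N$, let $\mu_{i}$ be the largest mean weight of a circuit recorded at $i$, with $\mu_{i}=\eps$ if there is none. For $\lambda\in\mathbb{R}$, define the real number
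\begin{align*}
 d_{i}(\lambda):=\max\{w_{\lambda}(\cP_{k}(i))\mid \cP_{k}(i)\text{ is stored}\}.
\end{align*}
For the unmodified recursion, this is the usual formula for a potential~\cite{HO,Karp}, valid when $\lambda$ is at least the maximum circuit mean of the whole graph. Dropping paths turns this global condition on $\lambda$ into a condition at each node.

\begin{lemma}\label{lem:key}
If $(i,j)$ is an arc and $\lambda\in\mathbb{R}$ satisfies $\lambda\geq\mu_{i}$, then $a_{ij}-\lambda+d_{j}(\lambda)\leq d_{i}(\lambda)$.
\end{lemma}

\begin{proof}
Take $k\leq n$ with $d_{j}(\lambda)=w_{\lambda}(\cP_{k-1}(j))$. Then $\cQ_{k}(i)$ is defined, and by its choice the left-hand side is at most $w_{\lambda}(\cQ_{k}(i))$. Now $\cQ_{k}(i)$ is a stored path starting at $i$, possibly preceded by a circuit recorded at $i$. The path contributes at most $d_{i}(\lambda)$ to $w_{\lambda}(\cQ_{k}(i))$, and the circuit at most $0$.
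\end{proof}

For each $i$ with $\mu_{i}\neq\eps$, keep one circuit recorded at $i$ with mean weight $\mu_{i}$. List the kept circuits, repetitions allowed, as $\cZ_{1},\dots,\cZ_{q}$, where $q\leq n$, so that their mean weights satisfy $\lambda_{1}\geq\dots\geq\lambda_{q}$. Let $\ell_{s}:=\ell(\cZ_{s})$. For $1\leq s\leq q+1$, let $V_{s}$ be the set of nodes lying on none of $\cZ_{1},\dots,\cZ_{s-1}$.

The circuit kept for $i$ passes through $i$, so $\mu_{i}\leq\lambda_{s}$ for $i\in V_{s}$ and $s\leq q$. Lemma~\ref{lem:key} therefore gives the visualizations
\begin{align}
 b^{(s)}_{ij}:=-d_{i}(\lambda_{s})+(a_{ij}-\lambda_{s})+d_{j}(\lambda_{s})\leq 0\qquad\text{for all arcs $(i,j)$ of $\cG(V_{s})$}.\label{eq:vis}
\end{align}
Summing along a circuit, we see that \emph{all circuits of $\cG(V_{s})$ have mean weight at most $\lambda_{s}$}. On $V_{q+1}$ we have $\mu_{i}=\eps$, so the same argument applies with every real $\lambda$. Thus \emph{$\cG(V_{q+1})$ has no circuit}.

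\begin{lemma}\label{lem:cost}
The circuits $\cZ_{s}$, the sets $V_{s}$ and all numbers $d_{i}(\lambda_{s})$ can be computed in $O(n(m+n\log n))$ operations.
\end{lemma}

\begin{proof}
We store a path by its weight and a pointer to the path that it extends. The maximizations in Algorithm~\ref{alg} then cost $O(m+n)$ for each $k$.

For the membership test, each stored path also carries a table. Its entry at a node $x$ is the length of the final subpath starting at $x$, and is blank if $x$ is not on the path. The table of $\cP_{k}(i)$ differs in one entry from that of $\cP_{k-1}(j)$, or from the blank table if $k=0$. Hold the entries at the leaves of a binary tree of height $\lceil\log_{2}n\rceil$. To form a new table, copy the branch leading to the changed leaf and share the rest of the tree, as in~\cite{ST}. Each of the $O(n^{2})$ lookups and new tables costs $O(\log n)$. If the lookup of $i$ returns $k'$, the recorded circuit has length $k-k'$ and weight $w(\cQ_{k}(i))-w(\cP_{k'}(i))$. Hence only the $q$ kept circuits need to be written out. This, and forming the sets $V_{s}$, costs $O(n^{2})$.

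Finally, each function $d_{i}$ is the upper envelope of at most $n$ lines. Its linear pieces can be listed in $O(n\log n)$ operations~\cite{BCKO}, after which each of its $q$ required values is found by binary search.
\end{proof}

\subsection{Computing the CSR decomposition}

We select circuits by the rule that defines the quasi-critical circuits in~\cite{Nishida}, setting
\begin{align*}
 K:=\{s\mid \cZ_{s}\text{ lies in }\cG(V_{s})\}.
\end{align*}
These circuits are node-disjoint, so $\sum_{s\in K}\ell_{s}\leq n$.

Let $s\in K$, and fix a node $v$ of $\cZ_{s}$. We use the residues $k$ modulo $\ell_{s}$ as indices, $k$ standing for the node $k$ steps after $v$ on $\cZ_{s}$. Thus $[S_{s}]_{k,k+1}=0$, and the other entries of $S_{s}$ are $\eps$. Define
\begin{align*}
 [C_{s}]_{ik}&:=\max\{w_{\lambda_{s}}(\cP)\mid \cP\text{ is an $i$-$v$ path in }\cG(V_{s}),\ \ell(\cP)\equiv -k \bmod \ell_{s}\},\\
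 [R_{s}]_{kj}&:=\max\{w_{\lambda_{s}}(\cP)\mid \cP\text{ is a $v$-$j$ path in }\cG(V_{s}),\ \ell(\cP)\equiv k \bmod \ell_{s}\}.
\end{align*}

We compute these matrices in the extended graph of~\cite[Section 4.3]{Nishida}. Its nodes are the pairs $(i,k)$ with $i\in V_{s}$ and $k$ a residue. Each arc $(i,j)$ of $\cG(V_{s})$ gives, for every $k$, an arc from $(i,k)$ to $(j,k+1)$ of weight $b^{(s)}_{ij}\leq 0$. Paths from $(i,k)$ to $(j,k')$ correspond to $i$-$j$ paths $\cP$ in $\cG(V_{s})$ with $\ell(\cP)\equiv k'-k$, and by \eqref{eq:vis} they have weight $-d_{i}(\lambda_{s})+w_{\lambda_{s}}(\cP)+d_{j}(\lambda_{s})$. So the maxima above exist, and two applications of Proposition~\ref{prop:dijkstra}, to and from $(v,0)$, give $C_{s}$ and $R_{s}$. The total cost is
\begin{align}
 \sum_{s\in K}O\bigl(\ell_{s}m+\ell_{s}n\log(\ell_{s}n)\bigr)=O(n(m+n\log n)).\label{eq:cost}
\end{align}

Put $W_{s}^{t}:=\lambda_{s}^{\otimes t}\otimes C_{s}\otimes S_{s}^{\otimes t}\otimes R_{s}$. Cutting a path at a visit to $v$, we obtain
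\begin{align}
 [W_{s}^{t}]_{ij}=t\lambda_{s}+\max_{k}\bigl([C_{s}]_{ik}+[R_{s}]_{k+t,j}\bigr)=t\lambda_{s}+\max_{\cP}w_{\lambda_{s}}(\cP),\label{eq:term}
\end{align}
where $\cP$ ranges over the $i$-$j$ paths in $\cG(V_{s})$ that visit $v$ and satisfy $\ell(\cP)\equiv t \bmod \ell_{s}$. To compare this with $A^{\otimes t}$, we need one lemma on paths.

\begin{lemma}\label{lem:reroute}
Let $\cP$ be an $i$-$j$ path in a subgraph whose circuits all have mean weight at most $\lambda\in\mathbb{R}$. Let $\cZ$ be any elementary circuit of $\cG(A)$ that meets $\cP$, and let $\ell=\ell(\cZ)$. If $t\geq n^{2}$ and $t\equiv\ell(\cP)\bmod\ell$, then there is an $i$-$j$ path $\cP'$ of length $t$ in $\cG(A)$ that goes round $\cZ$ some number $h\geq 1$ of times in succession, where
\begin{align*}
 h\ell>t-n^{2}\qquad\text{and}\qquad w_{\lambda}(\cP')\geq w_{\lambda}(\cP)+h\,w_{\lambda}(\cZ).
\end{align*}
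\end{lemma}

\begin{proof}
Suppose that $\ell(\cP)\geq n^{2}$, and cut $\cP$ into $n$ consecutive pieces of length at least $n$. Select $\ell$ pieces; if $\ell<n$, leave unselected a piece that meets $\cZ$. Each selected piece repeats a node, so we can pick in it a subpath that is a circuit. Among the $\ell+1$ partial sums of the lengths of these circuits, two are congruent modulo $\ell$. Hence some nonempty set of these circuits has total length divisible by $\ell$. Delete this set from $\cP$.

The result is a shorter $i$-$j$ path in the same subgraph. Its length is unchanged modulo $\ell$, and $w_{\lambda}$ has not decreased. It still meets $\cZ$: for $\ell<n$ we spared a piece, and for $\ell=n$ every node is on $\cZ$. Repeat this step until the length $L$ is less than $n^{2}$. Then insert $h=(t-L)/\ell$ copies of $\cZ$ at a common node.
\end{proof}

\begin{proposition}\label{prop:expansion}
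For $t\geq n^{2}$, we have $A^{\otimes t}=\bigoplus_{s\in K}W_{s}^{t}$. Moreover, each finite entry $[A^{\otimes t}]_{ij}$ equals $[W_{s}^{t}]_{ij}$ for an index $s\in K$ such that some optimal path follows $\cZ_{s}$ for more than $t-n^{2}$ consecutive arcs.
\end{proposition}

\begin{proof}
Let $s\in K$, and let $\cP$ be a path occurring in \eqref{eq:term}. Since $w_{\lambda_{s}}(\cZ_{s})=0$, Lemma~\ref{lem:reroute} gives an $i$-$j$ path of length $t$ and weight at least $t\lambda_{s}+w_{\lambda_{s}}(\cP)$. Thus $[W_{s}^{t}]_{ij}\leq[A^{\otimes t}]_{ij}$.

Conversely, suppose that $[A^{\otimes t}]_{ij}$ is finite. A path of length $t\geq n$ contains a circuit, so it does not lie in $\cG(V_{q+1})$. We may therefore take the least $s$ such that $\cZ_{s}$ meets some optimal $i$-$j$ path $\cP$ of length $t$. By minimality, \emph{every} optimal $i$-$j$ path of length $t$ lies in $\cG(V_{s})$.

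Apply Lemma~\ref{lem:reroute} to $\cP$, $\cZ_{s}$ and $\lambda_{s}$. The resulting path $\cP'$ is again optimal, so it lies in $\cG(V_{s})$. It contains all of $\cZ_{s}$, whence $s\in K$, and it follows $\cZ_{s}$ for more than $t-n^{2}$ consecutive arcs. As $\cP'$ occurs in \eqref{eq:term}, we get $[A^{\otimes t}]_{ij}=w(\cP')\leq[W_{s}^{t}]_{ij}$.
\end{proof}

At this point we have a CSR expansion within the required time. Only the assertion about the roots remains.

\begin{remark}
The factors are the customary ones. Let $B$ be the restriction of $(-\lambda_{s})\otimes A$ to $V_{s}$, and let $M=\bigoplus_{h\geq 0}B^{\otimes h\ell_{s}}$ be the Kleene star of $B^{\otimes\ell_{s}}$. Let $u$ be the node $k$ steps after $v$ on $\cZ_{s}$, and let $\alpha$ be the value of $w_{\lambda_{s}}$ on these steps. The rest of $\cZ_{s}$ has value $-\alpha$. Attaching one or the other part to a path shows that $[C_{s}]_{ik}=[M]_{iu}-\alpha$ and $[R_{s}]_{kj}=\alpha+[M]_{uj}$ for $i,j\in V_{s}$. So $C_{s}$ and $R_{s}$ consist of columns and rows of $M$, padded with $\eps$ and scaled to match the $(0,\eps)$-matrix $S_{s}$.
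\end{remark}

\subsection{Growth rates and roots of the characteristic polynomial}

Let $\tau_{s}$ be the least multiple of $\ell_{s}$ that is at least $n^{2}$, and define
\begin{align*}
 J:=\{s\in K\mid [A^{\otimes\tau_{s}}]_{uu}=\tau_{s}\lambda_{s}\text{ for some node $u$ of }\cZ_{s}\}.
\end{align*}
In words, $s\in K$ belongs to $J$ when some path of length $\tau_{s}$ along $\cZ_{s}$ is optimal.

\begin{proposition}\label{prop:root}
If $s\in J$, then $\lambda_{s}$ is a root of $\chi_{A}$.
\end{proposition}

\begin{proof}
Let $\cP$ be an optimal path of length $\tau_{s}$ along $\cZ_{s}$. Every elementary circuit $\cZ$ that meets $\cZ_{s}$ satisfies $w_{\lambda_{s}}(\cZ)\leq 0$, since otherwise Lemma~\ref{lem:reroute} with $t=\tau_{s}$ would improve $\cP$.

Take a multi-circuit $\mathfrak{Z}$ of least length among those maximizing $w_{\lambda_{s}}$. Each of its circuits has $w_{\lambda_{s}}>0$, or it could be omitted. Hence none of them meets $\cZ_{s}$, and $\mathfrak{Z}\cup\{\cZ_{s}\}$ is a longer multi-circuit with the same value of $w_{\lambda_{s}}$. By \eqref{eq:chi}, $\lambda_{s}$ is a root.
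\end{proof}

The device of adding or omitting one circuit of an optimal multi-circuit also appears in~\cite[Section 4.1]{Nishida}.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $t\geq 2n^{2}$. For a finite entry of $A^{\otimes t}$, take the index $s$ given by Proposition~\ref{prop:expansion}. Some optimal path follows $\cZ_{s}$ for $h\ell_{s}>t-n^{2}\geq n^{2}$ consecutive arcs, where $h$ is the number of rounds inserted in the proof of that proposition. Thus $h\ell_{s}\geq\tau_{s}$. Subpaths of optimal paths are optimal, so $s\in J$. The terms with $s\in K\setminus J$ can therefore be omitted, which proves \eqref{eq:main}. The remaining growth rates are roots by Proposition~\ref{prop:root}.

By Lemma~\ref{lem:cost} and \eqref{eq:cost}, all terms with $s\in K$ are computed in $O(n(m+n\log n))$ operations. To determine $J$, we need at most $n$ entries $[A^{\otimes\tau_{s}}]_{uu}$. Since $\tau_{s}\geq n^{2}$, Proposition~\ref{prop:expansion} and the first equality in \eqref{eq:term} express each of them as a maximum of at most $n$ numbers. This adds $O(n^{2})$ operations.
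\end{proof}

\subsection{Example}

Take
\begin{align*}
 A=\begin{pmatrix}4&3&\eps&\eps\\ 3&1&0&\eps\\ \eps&\eps&\eps&1\\ \eps&\eps&-1&\eps\end{pmatrix}.
\end{align*}
Algorithm~\ref{alg} forms the following paths $\cQ_{k}(i)$. Recorded circuits are underlined, and the three paths without an underline are stored.
\begin{center}
\begin{tabular}{c|cccc}
 & $i=1$ & $i=2$ & $i=3$ & $i=4$\\ \hline
 $k=1$ & $(\underline{1,1})$ & $(2,1)$ & $(3,4)$ & $(4,3)$\\
 $k=2$ & $(\underline{1,2,1})$ & $(\underline{2,2},1)$ & $(\underline{3,4,3})$ & $(\underline{4,3,4})$
\end{tabular}
\end{center}
The kept circuits are $\cZ_{1}=(1,1)$, $\cZ_{2}=(2,2)$, $\cZ_{3}=(3,4,3)$ and $\cZ_{4}=(4,3,4)$, with mean weights $4,1,0,0$. Hence $K=\{1,2,3\}$. All three visualizations come from
\begin{align*}
 d_{1}(\lambda)=0,\quad d_{2}(\lambda)=0\oplus(3-\lambda),\quad d_{3}(\lambda)=0\oplus(1-\lambda),\quad d_{4}(\lambda)=0\oplus(-1-\lambda).
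\end{align*}
Choosing $v=1,2,3$, respectively, we find
\begin{align*}
 C_{1}&=\begin{pmatrix}0&-1&\eps&\eps\end{pmatrix}^{\top}, & R_{1}&=\begin{pmatrix}0&-1&-5&-8\end{pmatrix},\\
 C_{2}&=\begin{pmatrix}\eps&0&\eps&\eps\end{pmatrix}^{\top}, & R_{2}&=\begin{pmatrix}\eps&0&-1&-1\end{pmatrix},\\
 C_{3}&=\begin{pmatrix}\eps&\eps&0&\eps\\ \eps&\eps&\eps&-1\end{pmatrix}^{\top}, & R_{3}&=\begin{pmatrix}\eps&\eps&0&\eps\\ \eps&\eps&\eps&1\end{pmatrix}.
\end{align*}
Here every $\tau_{s}$ is $16$, and the expansion gives the diagonal $(64,62,0,0)$ of $A^{\otimes 16}$. Since $62>16\lambda_{2}$, we get $J=\{1,3\}$. Thus, for $t\geq 32$,
\begin{align*}
 A^{\otimes t}=4^{\otimes t}\otimes C_{1}\otimes R_{1}\ \oplus\ C_{3}\otimes\begin{pmatrix}\eps&0\\ 0&\eps\end{pmatrix}^{\otimes t}\otimes R_{3}.
\end{align*}
The roots of $\chi_{A}$ are $4,2,0,0$. They include both remaining growth rates, but not the discarded rate $\lambda_{2}=1$.

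\section{Concluding remarks}

We have derived Nishida's theorem from one inequality for a recursion on elementary paths and one lemma on rerouting long paths. The characteristic polynomial enters only in Proposition~\ref{prop:root}, as a property of the output. If the bound $O(n^{3})$ is enough, as it is for dense matrices, then paths can be held in plain arrays and $d_{i}(\lambda_{s})$ can be evaluated from its definition, so that no trees, envelopes or heaps are needed. We leave open whether the term $n^{2}\log n$ in the running time can be reduced for sparse matrices.

\end{document}
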